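# A Coding Theorem for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank Markov decision process (MDP), or in a nonlinear system with additive noise, an unknown function of the state and action selects the next-state distribution from a restricted family. Such a family is a communication channel. We determine the minimax error of reinforcement learning, up to logarithmic factors, for every atomless channel, in episodic problems that may terminate or restart. Let $\sigma(M)$ be the best probability of decoding one of $M$ messages from one use of the channel, and let $q(M)=\prod_{i\ge0}\sigma(\lceil M/A^i\rceil)$, where $A$ is the number of actions. With horizon $H$ and a realizable model class of logarithmic size $L$, the minimax error after $N$ episodes is

$$\max_{1\le M\le A^{H-1}}\min\Big\{1,\;Hq(M),\;\sqrt{HAMq(M)L/N}\Big\}.$$

We also give an algorithm that comes within a factor $H$ of this error for every channel. It uses only maximum-likelihood estimation (MLE) and computation polynomial in $N,H,A$. The optimal rate for low-rank MDPs is one instance of the formula. For memoryless noise on $n$ coordinates, the sample complexity is $\exp(nC+o(n))$, where $C$ is the Shannon capacity. Every family of channels that permits polynomial sample complexity also permits polynomial-time learning from MLE.

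## 1 Introduction

Low-rank MDPs are a standard model for exploration with an unknown representation (Agarwal et al., 2020). The map from a state and action to the next-state distribution may be arbitrarily complicated, provided that its values lie in a space of dimension $d$. Anonymous (2026) recently found the optimal sample complexity of this model and attained it with an MLE oracle. Many other models also restrict only the values of this map. An example is $s'=f(s,a)+\xi$ with Gaussian noise $\xi$ and an unknown bounded function $f$. This model has infinite rank.

Two obstacles stand in the way of a general theory. The first is to identify the quantity that rank represents. Suppose that the state has $n$ bits, each flipped with probability $0.4$ after an arbitrary update. The rank can be $2^n$, and the pushforward coverability coefficient can be $1.2^n$. We will see that the sample complexity is roughly $1.02^n$. The second obstacle is computational. Without low rank, a fitted model has no linear features with which to plan.

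We therefore ask:

*Given any family of next-state distributions, how many episodes are needed to learn unknown dynamics with values in that family, and does MLE suffice?*

Our starting point is the uncertainty radius of Anonymous (2026). Its dual formula involves only densities, and has the form of the hypothesis-testing converse for channel coding (Polyanskiy et al., 2010). We show that channel coding governs the whole problem. Our results are as follows.

- **Upper bound.** For every channel, the error is at most the expression in the abstract, up to logarithms (Theorem 4).
- **Algorithm.** A multiscale marking algorithm loses only a further factor $H$. It uses MLE, samples and densities of fitted models, and polynomial computation. It also learns a model that is accurate for all policies (Theorem 5).
- **Lower bounds.** The upper bound is tight for each individual atomless channel, even if the learner knows that channel (Theorem 13). A polynomially related lower bound holds for all channels, with no termination or restart (Theorem 14).

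The main idea is that exploration is expensive when many distinguishable targets can be reached on purpose. To reach one of $M$ targets, a policy must distinguish $M/A$ possibilities one step earlier, $M/A^2$ two steps earlier, and so on. Each of these messages passes through the channel, so decoding and forwarding succeeds with probability $q(M)$. We prove a converse. Every occupancy distribution splits into pieces indexed by $M$. The $M$th piece has mass at most $q(M)$ and lies below a policy-independent measure of mass about $AMq(M)$.

### 1.1 Related work

**Low-rank MDPs.** Anonymous (2026), improving on Agarwal & Zhang (2022), is the closest work. We borrow its random uncertainty marks, its likelihood concentration bounds, and its stopped likelihood-ratio argument for hidden parities. Table 1 compares the guarantees. For exactly low-rank classes of the form considered there, its efficient algorithm remains better than ours by a factor $H$ in the error.

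Table 1: Error after $N$ episodes, with total reward at most one and logarithms omitted. $L$ is the logarithm of the number of complete models, and $R$ is defined in (3).

| Result | Transitions | Computation | Error |
|---|---|---|---|
| Anonymous (2026) | Rank $d$ | MLE, polynomial time | $\sqrt{HdAL/N}$, tight |
| Theorem 4 | Any channel | Constrained optimism | $R$ |
| Theorem 5 | Any channel | MLE, polynomial time | $HR$ |
| Theorem 13 | Each atomless channel | Unrestricted | At least $R$ |

**Coverability.** Coverability and its pushforward and $L_1$ variants give sufficient conditions for exploration (Xie et al., 2023; Amortila et al., 2024). We apply the potential argument of Xie et al. separately at each scale. Theorem 4 is a new analysis of optimistic MLE (Liu et al., 2023). Our hard instances are noisy versions of the trees used by Krishnamurthy et al. (2016).

**Information and control.** Lemma 6 is a form of the greedy coding argument of Barman & Fawzi (2018). The capacity from actions to future states has been proposed as an intrinsic objective (Klyubin et al., 2005). Capacity notions also characterize stabilization over a noisy link (Sahai & Mitter, 2006). These works do not address the cost of learning.

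**Planning.** Our planner combines random grids (Rust, 1997) with multilevel Monte Carlo for Bellman equations (Beck et al., 2025). Belomestny (2026) studies how noise affects the cost of planning from a simulator.

## 2 Preliminaries and problem formulation

**Notation.** Write $[y]_+=\max\{y,0\}$ and $D_{\rm H}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\in[0,2]$, so that $D_{\rm TV}\le D_{\rm H}$. The notation $\widetilde O$ hides only powers of $\log(NHA)$. We assume $N,H,A\ge2$, and all functions are measurable.

**Episodic MDPs.** The state space consists of a space $\mathcal S$ with a σ-finite reference measure, together with three special states: the start $s_\circ$, a win $\top$, and a loss $\bot$. Integrals use counting measure on special states and actions. An episode starts at $s_1=s_\circ$. With $x_h=(s_h,a_h)$, a model $P=(P_1,\dots,P_H)$ draws $s_{h+1}\sim P_h(\cdot\mid x_h)$.

The rewards $r_1(x_1),\dots,r_H(x_H),r_{H+1}(s_{H+1})$ are known and nonnegative, with $\sum_h\sup r_h\le1$. Policies may be randomized and history dependent. Let $P^\pi$ be the trajectory law and $V_P^\pi$ the value. The *error* of $\pi$ is $\sup_{\pi'}V_{P^\star}^{\pi'}-V_{P^\star}^\pi$, where $P^\star$ is the true model. Coupling one transition at a time gives

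$$|V_P^\pi-V_{P'}^\pi|\le D_{\rm TV}(P^\pi,P'^\pi)\le\sum_h\mathbb E_{P,\pi}D_{\rm H}\big(P_h(\cdot\mid x_h),P'_h(\cdot\mid x_h)\big).\tag{1}$$

**Definition 1 (Channel and profile).** A *channel* is a nonempty set $\mathcal W$ of probability densities on $\mathcal S$. Its *profile* is

$$\sigma(M)=\frac1M\sup_{W_1,\dots,W_M\in\mathcal W}\int\max_iW_i.$$

For real $t>0$, set $\sigma(t)=\sigma(\lceil t\rceil)$ and

$$q(t)=\prod_{i\ge0}\sigma(t/A^i)=\sigma(t)\,q(t/A).\tag{2}$$

Equivalently, $\sigma(M)$ is the supremum of $M^{-1}\sum_iW_i(Y_i)$ over codewords $W_i$ and partitions $(Y_i)$ of $\mathcal S$. Discarding the worst codeword shows that $\sigma$, and hence $q$, is nonincreasing. Both equal one on $(0,1]$, and $M\sigma(M)\ge1$.

**Definition 2 (Driven kernel).** A kernel $P_h$ is *driven by* $\mathcal W$ if, for every $x$, some $W\in\mathcal W$ satisfies $P_h(\cdot\mid x)\le W$ on $\mathcal S$. It is *strictly driven* if $P_h(\cdot\mid x)\in\mathcal W$ for every $x$.

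Thus a driven kernel draws a state from the channel and may replace it by a win, a loss, or a restart. This decision can depend arbitrarily on the transition.

**Assumption 3 (Realizability).** The learner knows a finite class $\Theta$ of complete models that contains $P^\star$. Each kernel of each model is driven by some channel whose profile is at most a fixed profile $\sigma$. These channels may be different and unknown.

**The rate.** For $L\ge1$, define

$$R=\max_{M\in\{1,\dots,A^{H-1}\}}\min\Big\{1,\;Hq(M),\;\sqrt{HAMq(M)L/N}\Big\}.\tag{3}$$

The upper bounds are trivial when $R=1$, so their proofs assume $R<1$. Then every real $t\in[1,A^{H-1}]$ satisfies

$$Hq(t)\le R\qquad\text{or}\qquad HA\,t\,q(t)L\le NR^2.\tag{4}$$

Taking $t=1$ gives $HAL\le NR^2$, and in particular $R\ge1/N$. Taking $t=N$ gives

$$Hq(N)\le R\qquad\text{if }N\le A^{H-1}.\tag{5}$$

**MLE oracle.** The oracle returns a member of $\Theta$ whose total log-likelihood on the observed transitions is within $L$ of the maximum. We can sample from its kernels and evaluate their densities. Each such call, and each real arithmetic operation, counts as one operation.

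For $L\ge\max\{1,\log(|\Theta|/\delta)\}$, put

$$D=\lceil\log_2(2N)\rceil,\qquad\lambda=L+\log\big(2(D+1)^2\big),\qquad\beta=4(D+2)\lambda=\widetilde O(L).$$

Let $\Theta_k$ contain the models whose log-likelihood on the first $k-1$ episodes is within $2\lambda$ of the maximum. The oracle's output lies in $\Theta_k$.

## 3 Algorithms

**Algorithm 1 (Optimistic MLE).** In episode $k$, choose $P^{(k)}\in\Theta_k$ and $\pi_k$ that jointly maximize $V_P^\pi$, and execute $\pi_k$. Return the uniform mixture of $\pi_1,\dots,\pi_N$.

This algorithm does not need to know $\sigma$, but it optimizes over a confidence set. The second algorithm is given $\sigma$ and replaces that optimization by marks.

**Runs of marks.** Fix threshold functions $\nu_{i,t}\ge0$ on states, for stages $i\ge2$ and levels $t>0$, with $\nu_{i,t}=0$ when $t\le1$. Run a policy in a model $P$, and draw independent uniform variables $U_i\in[0,1]$ that the policy does not observe. Stage $i\ge2$ is *marked at level $t$* if

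$$U_iP_{i-1}(s_i\mid x_{i-1})>\nu_{i,t}(s_i).$$

Stage 1 is marked at level $t$ exactly when $t\le1$. Given the past, $s_i$ has density $[P_{i-1}(\cdot\mid x_{i-1})-\nu_{i,t}]_+$ on the marked event. It has density at most $\nu_{i,t}$ on the complement. Define

$$S_h(t)=\{\text{each stage }i\le h\text{ is marked at level }t/A^{h-i}\}.$$

This event has probability one for $t\le1$ and is empty for $t>A^{h-1}$.

**Parameters.** Take $\delta=1/(HN)$. To allow this, increase $L$ by $\log(HN)$, which changes $R$ by at most a logarithmic factor. Set

$$\eta=RD\sqrt{6\beta/L},\qquad K=\lfloor N/(3HD)\rfloor,\qquad b=A^{1/\lceil\log_2A\rceil}\in(\sqrt2,2].$$

If $\eta\ge1$, arbitrary outputs meet our guarantee. Assume $\eta<1$. Then $HAL\le NR^2$ implies $K\ge N/(6HD)$.

Let $T$ be the first of $b,b^2,\dots$ for which $q(T)\le\eta$ or $T>A^{H-1}$, and let $\mathcal G=\{b,b^2,\dots,T\}$. For $t\in\mathcal G$ we have $q(t/b)>\eta\ge R$. The second alternative of (4) therefore holds at $t/b$, and gives

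$$\frac{A\,t\,q(t/b)\beta}{K}\le\frac{2\eta^2}{D},\qquad\frac{t\beta}{K}\le\frac\eta D.\tag{6}$$

In particular, $T\le N$ and $|\mathcal G|\le2D$. Also, $t/A$ either belongs to $\mathcal G$ or is at most one.

**Thresholds from data.** Each episode $j$ has a stage $h_j$ from which its actions are uniform. Given the fit $\widehat P$ at the start of episode $k$, use the thresholds $\nu_{i,t}=\theta_t\widehat n_i$, where

$$\widehat n_i=\sum_{j<k:\,h_j=i}\widehat P_{i-1}(\cdot\mid x^j_{i-1}),\qquad\theta_t=\frac{t\,\mathbf 1\{t>1\}}{Kq(t/A)}.\tag{7}$$

Let $a_k(h,t)=\sup_\pi\widehat P^\pi(S_h(t))$ for these thresholds.

**Planning.** The subroutine PLAN approximately maximizes objectives of the form

$$J(\pi)=\mathbb E_{\widehat P,\pi}\sum_{h=1}^{H+1}r_h\prod_{i<h}\kappa_i(x_i,s_{i+1}),\qquad0\le\kappa_i\le1.\tag{8}$$

Values have this form. So does $\widehat P^\pi(S_h(t))$, with a single reward at stage $h$ and the conditional marking probabilities as weights.

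**Algorithm 2 (Multiscale marking).**

1. Run $K$ episodes with uniform actions, and set $h_j=1$ for each of them.
2. Run $K(H-1)|\mathcal G|$ *main* episodes. In main episode $k$:
   - Obtain $\widehat P^{(k)}$ from the MLE oracle and form (7).
   - Draw a target $(h,t)$ uniformly from $\{2,\dots,H\}\times\mathcal G$, and set $h_k=h$.
   - Call PLAN to maximize the fitted probability of $S_h(t)$.
   - Follow the returned policy before stage $h$, and act uniformly from stage $h$ onward.
3. Return the fit $\widehat P$ of a uniformly chosen main episode, together with the policy that PLAN computes for the rewards in that model.

## 4 Theoretical guarantees

Both theorems hold under Assumption 3.

**Theorem 4 (Statistical upper bound).** *Let $L\ge\max\{1,\log(|\Theta|/\delta)\}$. With probability at least $1-\delta$, the output of Algorithm 1 has error $\widetilde O(R)$.*

**Theorem 5 (Upper bound with MLE).** *Let $L\ge\max\{1,\log|\Theta|\}$. Algorithm 2 uses at most $N$ episodes, at most $N$ MLE calls, and $\mathrm{poly}(N,H,A)$ other operations. The polynomial does not depend on the channel. The returned policy has expected error $\widetilde O(HR)$, and*

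$$\mathbb E\sup_\pi D_{\rm TV}\big(\widehat P^\pi,(P^\star)^\pi\big)=\widetilde O(HR).$$

### 4.1 Proof overview

**From codes to occupancies.** The first two lemmas turn a limit on communication into a bound on exploration.

**Lemma 6 (Envelopes).** *For every kernel $P_h$ in Assumption 3 and every $t>0$, there is a function $\nu\ge0$, equal to zero if $t\le1$, such that*

$$\int\nu\le8t\sigma(t),\qquad\sup_x\int[P_h(\cdot\mid x)-\nu]_+\le\sigma(t).$$

**Lemma 7 (Scale decomposition).** *Let $M$ range over the powers of two in $[1,\min\{N,A^{H-1}\}]$. There are functions $\rho_{h,M}$, depending only on $P^\star$, with $\int\rho_{h,M}\le16DAMq(M)$ and the following property. For any policy, let $d$ be the density of $x_h$ under $P^\star$, conditional on the history through $x_{h-D}$. This history is empty if $h\le D$. Then $d\le e^\infty+\sum_Me^M$ for nonnegative functions satisfying*

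$$e^M\le\min\{d,\rho_{h,M}\},\qquad\int e^M\le q(M),\qquad\int e^\infty\le R/H.$$

**Estimation error.** Write $g_h^P(x)=D_{\rm H}^2(P_h(\cdot\mid x),P_h^\star(\cdot\mid x))$. Let $\mathcal F_{j,h}$ be the history through $x_h^j$. For $h\le0$, it is the history at the start of episode $j$, including the choice of policy.

**Lemma 8 (Good event).** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $k$, we have $P^\star\in\Theta_k$ and*

$$\sum_{j<k}\sum_h\mathbb E\big[g_h^P(x_h^j)\mid\mathcal F_{j,h-l}\big]\le\beta\qquad\text{for all }P\in\Theta_k,\ 0\le l\le D.$$

*The conditional expectations treat $P$ as fixed.*

**Lemma 9 (Cumulative error).** *Suppose that $\pi_k$ and $P^{(k)}\in\Theta_k$ are chosen at the start of each episode $k\le N$, and that $\pi_k$ is executed. Put*

$$\mathrm{err}_k=\sum_h\mathbb E_{P^\star,\pi_k}\sqrt{g_h^{P^{(k)}}(x_h)}.$$

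*With probability at least $1-\delta$, the event $\mathcal E$ holds and $\sum_k\mathrm{err}_k=\widetilde O(NR)$.*

**Marks in the fitted model.** For Algorithm 2, a bar denotes expectation averaged over the main episodes. Let $B(t)=\sum_{h=1}^H\bar a(h,t)$. Thus $B(t)=H$ for $t\le1$.

**Lemma 10 (Long runs are rare).** *For every $t\in\mathcal G$, $B(t)=\widetilde O(H\max\{q(t),\eta\})$.*

**Lemma 11 (Error outside a run).** *On $\mathcal E$, every main episode $k$, with fit $\widehat P$, satisfies*

$$\sup_\pi\mathbb E_{\widehat P,\pi}\big[g_h^{\widehat P}(x_h)\mathbf 1\{S_h(t)^c\}\big]\le30D\beta\,\frac{At}{K}\,w_k(h,t)$$

*for all $h\le H$ and $t\in\mathcal G$. Here $t_i=t/A^{h-i}$ and*

$$w_k(h,t)=1+\sum_{2\le i\le h:\ t_i>1}\frac{a_k(i-1,t_i/A)}{q(t_i/A)}.$$

**Proposition 12 (Planning).** *For any $\widehat P\in\Theta$ and objective (8), PLAN gives a randomized policy with $J(\pi)\ge\sup J-O(R)$. Constructing and executing this policy takes $\mathrm{poly}(N,H,A)$ operations and evaluations of $r$ and $\kappa$.*

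We regard the planner's randomness as part of the policy. Appendices A, B, and D prove these statements.

**Combining the bounds.**

*Proof of Theorem 4.* When $P^\star\in\Theta_k$, optimism and (1) bound the error of $\pi_k$ by $\mathrm{err}_k$. Apply Lemma 9. □

*Proof of Theorem 5.* The number of episodes is at most $2KHD\le N$. Proposition 12 gives the computational bound.

Every trajectory lies in $S_h(T)$ or in $S_h(t/b)\setminus S_h(t)$ for some $t\in\mathcal G$. On $\mathcal E$, equation (1), Lemma 11, and Cauchy–Schwarz therefore bound the worst-case trajectory distance for the $k$th fit by

$$\sum_h\Big[\sqrt2\,a_k(h,T)+\sum_{t\in\mathcal G}\sqrt{a_k(h,t/b)\cdot30D\beta\,(At/K)\,w_k(h,t)}\Big].$$

Lemma 10 gives $B(t/b)=\widetilde O(Hq(t/b))$ and $\sum_h\bar w(h,t)=\widetilde O(H)$. It also gives $B(T)=\widetilde O(H\eta)$, because either $q(T)\le\eta$ or every $S_h(T)$ is empty.

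Apply Cauchy–Schwarz jointly to the sum over $h$, the average over $k$, and the expectation. By (6), the expected distance is at most

$$\delta+\widetilde O(H)\Big(\eta+\sum_{t\in\mathcal G}\sqrt{A\,t\,q(t/b)\beta/K}\Big)=\widetilde O(H\eta)=\widetilde O(HR).$$

The error of the returned policy is at most twice this distance plus $O(R)$. □

## 5 Lower bounds

Fix any channel $\mathcal W$, and let $\sigma$ be its own profile. In both theorems, the learner knows $\mathcal W$ and has unlimited computation.

**Theorem 13 (Matching lower bound).** *Suppose that the members of $\mathcal W$ are atomless and $L\ge10\log(2HAN)$. There are rewards and a class of at most $e^L$ models driven by $\mathcal W$ such that every learner using $N$ episodes has expected error $\Omega(R/\log N)$ on some model in the class. The implied constant is universal.*

Together with Theorem 4 at $\delta=1/N$, this shows that the minimax expected error is $R$ up to logarithmic factors.

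**Theorem 14 (No termination or restart).** *Let $\mathcal W$ be arbitrary, $M\le A^{H-1}$, and $N+1\le Mq(M)/4$. There are rewards and a class of $M$ models strictly driven by $\mathcal W$ such that every learner using $N$ episodes has expected error at least $q(M)^2/8$ on some model in the class.*

Both constructions use a tree whose levels are nearly optimal channel codes. For Theorem 13, an episode can traverse the tree repeatedly, and a weak signal is hidden at one leaf during one time interval. The proofs are in Appendix C.

## 6 Consequences

**Low rank.** Given finitely many densities in a space of dimension $d$, choose a basis of maximum volume among them. Each density is a combination of this basis with coefficients in $[-1,1]$. Their maximum is therefore at most the sum of the basis densities. Hence we may take $\sigma(M)=\min\{1,d/M\}$, and $R\le\sqrt{HdAL/N}$.

With per-step rewards in $[0,1]$ and $\Theta=\Theta_0^H$, Theorem 4 gives sample complexity

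$$\widetilde O\Big(\frac{H^4dA\log|\Theta_0|+H^3dA\log(1/\delta)}{\epsilon^2}\Big).$$

Both terms match Theorem 10 of Anonymous (2026). This settles, statistically, the confidence dependence left open there.

**Corollary 15 (Shannon capacity).** *Let $\mathcal W_n$ consist of the output laws of $n$ uses of a discrete memoryless channel with capacity $C>0$ nats. Alternatively, let $\mathcal W_n=\{\mathcal N(u,I_n):\|u\|^2\le n\gamma\}$ with $\gamma>0$, and let $C=\frac12\log(1+\gamma)$.*

*Fix $A$ and $\epsilon\in(0,1/10]$. Let $H$ and $L$ be polynomially bounded in $n$, with $A^{H-1}\ge e^{nC}$ and $L\ge nC$. Over classes of at most $e^L$ models, the minimax number of episodes for expected error $\epsilon$ is $\exp(nC+o(n))$. This holds for driven and for strictly driven classes, and Algorithm 2 attains it.*

*Proof.* Fix a small $\tau>0$. We use two classical facts about these channels (Gallager, 1968; Polyanskiy et al., 2010). At rate $C-\tau$, the optimal decoding error is exponentially small in $n$. At rate $C+\tau$, it tends to one.

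The first fact gives $q(M)\to1$ for $M=\lfloor e^{n(C-\tau)}\rfloor$, since (2) has $O(n)$ nontrivial factors. Theorem 14 then requires $\Omega(M)$ episodes.

For large $n$, the second fact gives $q(M)\le2^{-n\tau/\log A}$ whenever $M\ge e^{n(C+2\tau)}$. Thus $R$ is exponentially small at $N=\lceil e^{n(C+3\tau)}\rceil$, and Theorem 5 applies. □

In particular, learning to control $s'=f(s,a)+\xi$ in dimension $n$, at signal-to-noise ratio $\gamma$, takes $(1+\gamma)^{n/2+o(n)}$ episodes in the worst case.

**Corollary 16 (MLE suffices whenever polynomially many episodes do).** *Fix $A$ and any sequence of channels $\mathcal W_n$ with known profiles. For classes driven by $\mathcal W_n$, or strictly driven by it, the following are equivalent.*

1. *Expected error $\epsilon$ is always attainable with $\mathrm{poly}(n,H,1/\epsilon,\log|\Theta|)$ episodes.*
2. *It is always attainable with polynomially many episodes, MLE calls, and operations.*
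3. *There is a polynomial $p$ such that $q_n(M)\ge\epsilon$ implies $M\le p(n,1/\epsilon)$.*

*Proof.* Under 3, we have $R\le\max\{H\xi,\sqrt{HAp(n,1/\xi)L/N}\}$ for every $\xi>0$. Taking $\xi$ to be a small negative power of $N$ and applying Theorem 5 gives 2. Clearly 2 implies 1.

Under 1, suppose that $q_n(M)\ge\epsilon$. Theorem 14 with $H=\lceil\log_AM\rceil+2$ gives $M\epsilon\le\mathrm{poly}(n,\log M,1/\epsilon)$. This implies 3. □

**An example beyond coverability.** Let the state lie in $[0,1]$. With probability $p\in(1/A,1)$ it follows an arbitrary density, and otherwise it is redrawn uniformly. The rank can be infinite, and the coverability coefficient can grow as $(pA)^{H-1}$.

Here $\sigma(M)=p+(1-p)/M$. For fixed $p$ and $A$, this gives $q(M)\asymp M^{-\alpha}$ with $\alpha=\log(1/p)/\log A$. When $L\le N\le A^{H-1}$, the rate $R$ is $(L/N)^{\alpha/(1+\alpha)}$ up to a factor $O(H)$. These systems are therefore learnable in polynomial time from MLE.

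## 7 Conclusion

The cost of learning arbitrary dynamics is determined by how well the transition noise carries messages. The resulting formula includes rank and Shannon capacity as special cases, and MLE comes within a factor $H$ of it for every channel. Two refinements remain open. We do not know whether polynomial computation can remove this factor in general. For strictly driven classes, our bounds characterize polynomial learnability but do not give the rate up to logarithms.

## A Proof of the statistical upper bound

### A.1 Proof of Lemma 6: envelopes

The case $t\le1$ is immediate. Otherwise let $m=\lceil t\rceil$ and start from $\nu=0$. While some member $W$ of the driving channel has $\int[W-\nu]_+>\sigma(m)$, replace $\nu$ by $\max\{\nu,W\}$.

After $m$ replacements we would have $\int\nu>m\sigma(m)$, contrary to the profile bound. The procedure therefore stops earlier, with $\int\nu\le m\sigma(m)$.

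Extend $\nu$ by the value one on the three special states. Definition 2 gives the residual bound. The total mass is at most $m\sigma(m)+3\le4m\sigma(m)\le8t\sigma(t)$. □

### A.2 Proof of Lemma 7: scale decomposition

**Step 1: define the pieces.** Mark the true model, taking $\nu_{i,t}$ to be the envelope of $P^\star_{i-1}$ at level $t$. If $t\le2N$, then $t/A^{h-i}\le1$ for $i\le h-D$. Stages in the conditioning history thus impose no restriction on $S_h(t)$. Each later stage $i$ is marked with conditional probability at most $\sigma(t/A^{h-i})$.

If $t\le A^{h-1}$, these factors include every nontrivial factor of $q(t)$. Otherwise $S_h(t)$ is empty. Hence its conditional probability is at most $q(t)$. The same argument bounds the probability of each prefix $S_i(t/A^{h-i})$ by $q(t/A^{h-i})$.

Let $e^M$ be the density of $x_h$ on $S_h(M)\setminus S_h(2M)$. Let $e^\infty$ be its density on $S_h(2M_{\max})$, where $M_{\max}$ is the largest scale. These events cover all trajectories, and $e^M\le d$ and $\int e^M\le q(M)$.

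If $S_h(2M_{\max})$ is nonempty, then $N<2M_{\max}\le A^{H-1}$. Equation (5) gives $\int e^\infty\le R/H$.

**Step 2: dominate one piece.** Put $M_i=M/A^{h-i}$. On $S_h(M)\setminus S_h(2M)$, some stage $i>h-D$ is unmarked at level $2M_i$. Fix such a stage.

For $i\ge2$, consider the event that $S_{i-1}(M_i/A)$ holds and stage $i$ is unmarked at level $2M_i$. On this event, the density of $s_i$ is at most $q(M_i/A)\nu_{i,2M_i}$. This function has mass at most

$$q(M_i/A)\cdot16M_i\sigma(M_i)=16M_iq(M_i).$$

For $i=1$ we must have $M_1\in(1/2,1]$, and the point mass at $s_\circ$ satisfies the same bound.

Now propagate this dominating function. At each stage $l=i+1,\dots,h$, sum over all actions and apply the kernel $[P^\star_{l-1}-\nu_{l,M_l}]_+$. This preserves domination on $S_h(M)$ for every policy. It multiplies the mass by at most $A\sigma(M_l)$.

By (2), the mass at stage $h$ is at most $16Mq(M)$. The last action contributes a factor $A$. Summing over the at most $D$ choices of $i$ defines $\rho_{h,M}$. □

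### A.3 Proof of Lemma 8: the good event

We use two martingale inequalities, both proved in Appendix A.2 of Anonymous (2026). Each holds simultaneously for all prefixes, with probability at least $1-e^{-\lambda}$. For a fixed model $P$, summing over observed transitions,

$$\sum g_h^P(x_h^j)\le\sum\log\frac{P_h^\star(s^j_{h+1}\mid x_h^j)}{P_h(s^j_{h+1}\mid x_h^j)}+2\lambda.\tag{9}$$

For an adapted sequence $Z_m\in[0,c]$,

$$\sum\mathbb E[Z_m\mid\text{past}]\le2\sum Z_m+2c\lambda.\tag{10}$$

For each $P$ and $1\le l\le D$, split the stages into residue classes modulo $l$. Within each class, apply (10) to $g_h^P(x_h^j)$ with conditioning fields $\mathcal F_{j,h-l}$. Including (9), there are at most $|\Theta|(D+1)^2$ events. Their intersection $\mathcal E$ has probability at least $1-\delta/2$.

The left side of (9) is nonnegative, so $P^\star\in\Theta_k$. For $P\in\Theta_k$, (9) bounds the empirical sum by $4\lambda$. The sum with lag $l$ is then at most $8\lambda+4l\lambda\le\beta$. □

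### A.4 Proof of Lemma 9: cumulative error

Write $g_k(h,x)=g_h^{P^{(k)}}(x)$ and

$$Z_k=\sum_h\mathbb E\big[\sqrt{g_k(h,x_h^k)}\mid\mathcal F_{k,h-D}\big].$$

Work on $\mathcal E$, and apply Lemma 7 to each conditional law. The pieces $e^\infty$ contribute at most $\sqrt2NR$ to $\sum_kZ_k$. So does each scale with $Hq(M)\le R$.

**Step 1: sum one remaining scale.** Regard its pieces $e_k$ and its envelope $\rho$ as functions of $(h,x)$. By (4), $\int\rho\le16DNR^2/L$. Put $n_k=\sum_{j<k}e_j$. Lemma 8 gives $\int n_kg_k\le\beta$.

Since $e_k\le\rho$, wherever $\rho>0$ we have

$$\sum_ke_k\mathbf 1\{n_k<\rho\}\le2\rho,\qquad\sum_k\frac{e_k^2}{n_k}\mathbf 1\{n_k\ge\rho\}\le2\rho\log N.$$

The second inequality uses $e_k/n_k\le2\log(n_{k+1}/n_k)$ and telescopes. Cauchy–Schwarz now gives

$$\sum_k\int e_k\sqrt{g_k}\le3\int\rho+\sqrt{2N\beta\log N\int\rho}=\widetilde O(NR).$$

There are at most $D$ scales, so $\sum_kZ_k=\widetilde O(NR)$.

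**Step 2: remove the conditioning.** We have $Z_k\in[0,\sqrt2H]$ and $\mathbb E[Z_k\mid\mathcal F_{k,0}]=\mathrm{err}_k$. Apply (10) with $\log(2/\delta)$ in place of $\lambda$. The additive term is $O(HL)=O(NR)$. □

## B Proof of the upper bound with MLE

We use the pointwise inequality

$$p\le2p'+2(\sqrt p-\sqrt{p'})^2.\tag{11}$$

Within episode $k$, write $\widehat P$ for the fit and $g_h=g_h^{\widehat P}$.

### B.1 Proof of Lemma 10: long runs are rare

**Step 1: bound the last mark.** Suppose that episode $k$ has target $(h,t)$ and that the bounds of Lemma 8 hold at its start. Let $\nu$ be the envelope of $P^\star_{h-1}$ at level $t$. Define $n_h$ as in (7), with $P^\star$ in place of $\widehat P$.

By (11) and Lemma 8, $\int[n_h/2-\widehat n_h]_+\le\beta$. Set

$$f_k(x)=\int\big[\min\{P^\star_{h-1}(\cdot\mid x),\nu\}-\theta_tn_h/2\big]_+\in[0,1].$$

Successively replace $\widehat P$ by $P^\star$, truncate at $\nu$, and replace $\widehat n_h$ by $n_h/2$. This gives

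$$\int[\widehat P_{h-1}(\cdot\mid x)-\theta_t\widehat n_h]_+\le\sqrt{g_{h-1}(x)}+\sigma(t)+\theta_t\beta+f_k(x).$$

The event $S_h(t)$ consists of $S_{h-1}(t/A)$ followed by this mark. Actions from stage $h$ onward do not affect it. Proposition 12, followed by (1) to pass from $\widehat P$ to $P^\star$, yields

$$a_k(h,t)\le(\sigma(t)+\theta_t\beta)\,a_k(h-1,t/A)+\mathbb E_{P^\star,\pi_k}f_k(x_{h-1})+4\,\mathrm{err}_k+O(R).\tag{12}$$

**Step 2: sum over episodes with this target.** Fix a state $s$, and put $y_k=\min\{P^\star_{h-1}(s\mid x^k_{h-1}),\nu(s)\}$. The count $n_h(s)$ is at least the sum of the earlier $y_j$. Hence the integrand of $f_k(x^k_{h-1})$ is at most $y_k$, and it vanishes once that sum reaches $2\nu(s)/\theta_t$.

Integrating over $s$ and using (2), (6), and (7),

$$\frac1K\sum_{k:\text{ target }(h,t)}f_k(x^k_{h-1})\le\frac{8t\sigma(t)}K\Big(1+\frac2{\theta_t}\Big)\le8\eta+16q(t).\tag{13}$$

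**Step 3: iterate over levels.** The quantities $a_k$ are determined before the target is drawn. Their expected sum over episodes with a given target is therefore $K\bar a$.

Since $\delta=1/(HN)$, failure of Lemma 8 adds only $O(R)$ to the expectation of (12). Lemma 9 gives $\mathbb E\sum_k\mathrm{err}_k=\widetilde O(NR)=\widetilde O(KHR)$.

Write $\tilde q=\max\{q,\eta\}$. Sum (12) over episodes and over $h$, using (13) and $a_k(1,t)=0$. We obtain

$$B(t)\le(\sigma(t)+\theta_t\beta)B(t/A)+\widetilde O(H\tilde q(t)).$$

Moreover, $\tilde q(t/A)=q(t/A)$, and (6) gives

$$(\sigma(t)+\theta_t\beta)\,q(t/A)=q(t)+t\beta/K\le(1+1/D)\tilde q(t).$$

Thus $B(t)/\tilde q(t)\le(1+1/D)B(t/A)/\tilde q(t/A)+\widetilde O(H)$. After at most $D$ iterations the level is at most one, where this ratio equals $H$. □

### B.2 Proof of Lemma 11: error outside a run

Set $\widehat n_1=K\mathbf 1_{s_\circ}$. For each $i\le h$ with $t_i>1$, define

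$$G_i=\int\widehat n_i(s)\,\mathbb E_{\widehat P,\mathrm{unif}}[g_h(x_h)\mid s_i=s],$$

where actions are uniform from stage $i$. Since $t\le N$, we have $h-i+1\le D$.

**Step 1: bound $G_i$.** Consider an earlier episode $j$ with $h_j=i$. Conditional on $\mathcal F_{j,i-1}$, its continuation through $x_h$ uses true transitions and uniform actions. Call this law $\mathbb Q_j$, and call its fitted counterpart $\widehat{\mathbb Q}_j$. By (11),

$$G_i=\sum_j\mathbb E_{\widehat{\mathbb Q}_j}g_h\le\sum_j\big(2\,\mathbb E_{\mathbb Q_j}g_h+4D_{\rm H}^2(\mathbb Q_j,\widehat{\mathbb Q}_j)\big).$$

We use Lemma D.2 of Foster et al. (2024). It states that the squared Hellinger distance between two sequence laws is at most seven times the expected sum, under the first law, of the squared Hellinger distances between their conditional kernels. Hence

$$D_{\rm H}^2(\mathbb Q_j,\widehat{\mathbb Q}_j)\le7\sum_{l=\max\{i-1,1\}}^{h-1}\mathbb E[g_l(x_l^j)\mid\mathcal F_{j,i-1}].$$

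All lags are at most $D$. Lemma 8 gives $G_i\le2\beta+28D\beta\le30D\beta$.

**Step 2: split at the first missing mark.** On $S_h(t)^c$, let $i$ be the first stage that is unmarked at level $t_i$. Necessarily $t_i>1$.

For $i\ge2$, the density of $s_i$ on this event is at most $a_k(i-1,t_i/A)\,\theta_{t_i}\widehat n_i$. The continuation law under any policy is at most $A^{h-i+1}$ times the law under uniform actions. This event therefore contributes at most

$$a_k(i-1,t_i/A)\,\theta_{t_i}A^{h-i+1}G_i=\frac{At}K\cdot\frac{a_k(i-1,t_i/A)}{q(t_i/A)}\,G_i.$$

If $i=1$, then $t>A^{h-1}$, and the contribution is at most $A^hG_1/K\le AtG_1/K$. Sum over $i$. □

## C Proof of the lower bounds

### C.1 A tree of codes

Fix $M\le A^{H-1}$ and write $q=q(M)$. Let $D_0=\max\{1,\lceil\log_AM\rceil\}\le H-1$, and put $M_l=\lceil M/A^{D_0-l}\rceil$ for $0\le l\le D_0$. Then $M_0=1$ and $M_{l-1}\le M_l\le AM_{l-1}$.

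Choose a rooted tree with $M_l$ nodes at level $l$, in which each internal node has between one and $A$ children. At each internal node, map the actions onto its children.

For each level $l\ge1$, choose a code of size $M_l$. Choose these codes so that the product of their average success probabilities is at least $q/2$. A bijection from nodes to codewords gives each node $v$ a density $W_v$ and a decoding region $Y_v$. The regions of each level partition $\mathcal S$. Let $p_v$ be the product of $W_{v'}(Y_{v'})$ over the non-root nodes on the path to $v$.

Under independent uniform bijections, each leaf has $\mathbb Ep_v\ge q/2$. We can therefore fix the bijections so that

$$\sum_{\text{leaves }v}p_v\ge Mq/2.\tag{14}$$

### C.2 Proof of Theorem 13

For $M\ge N$, the term in (3) equals $\min\{1,Hq(M)\}$, which is nonincreasing. So some $M\le N$ attains $R$. Use its tree.

**Step 1: equalize the leaves.** By (14), the leaves with $p_v\ge q/4$ have total weight at least $Mq/4$. Sort them by decreasing weight and compare with the harmonic series. This gives $M'$ *selected* leaves and a number $p_0$ such that each selected leaf has $p_v\ge p_0$, and

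$$p_0\ge q/4,\qquad M'p_0\ge\frac{Mq}{4(1+\log M)}.\tag{15}$$

Let $m=\lfloor L\rfloor$. Using atomlessness, split the region of each selected leaf into $2^m$ cells of equal $W_v$-mass. Label the cells by $\xi\in\mathbb F_2^m$.

**Step 2: construct the class.** Divide the episode into $n_{\rm all}=\lfloor H/(D_0+1)\rfloor$ *attempts*, each of length $D_0+1$. An attempt starts at $s_\circ$, which represents the root.

During the first $D_0$ steps, the action chooses a child $v$ and the kernel draws from $W_v$. If the draw falls outside $Y_v$, it is replaced by $s_\circ$, where the process waits for the next attempt. A successful draw at a leaf is kept with probability $p_0/p_v$ if that leaf is selected, and with probability zero otherwise. A draw that is not kept is also replaced by $s_\circ$.

Backward induction shows that, from a node $v$, any policy reaches a leaf with probability at most $p_0/p_v$. Thus an attempt reaches a leaf with probability at most $p_0$. Equality holds when the policy follows the path to a selected leaf. On arrival, the cell $\xi$ is uniform given the earlier history.

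At a leaf, one action returns to $s_\circ$. The other $A-1$ actions are *queries*, which lead to the absorbing states $\top$ and $\bot$. All unspecified transitions lead to $s_\circ$. The only reward is $r_{H+1}$, equal to one at $\top$, zero at $\bot$, and $1/2$ elsewhere.

Let $n=\min\{n_{\rm all},\lfloor1/p_0\rfloor\}$, and form $\lfloor n_{\rm all}/n\rfloor$ disjoint groups of $n$ attempts. A *target* $z$ consists of a group, a selected leaf, and a query action. If $F$ is the number of targets, then

$$Fn\ge n_{\rm all}M'A/4,\qquad\min\{n_{\rm all}p_0,1/2\}\le np_0\le1.\tag{16}$$

For $u\in\mathbb F_2^m$, let $\chi_u(\xi)=(-1)^{u\cdot\xi}$. In model $(z,u)$, a query at $z$ wins with probability $1/2+\Delta\chi_u(\xi)$, where

$$\Delta=\min\Big\{\frac12,\ \sqrt{\frac{mF}{512Nnp_0}}\Big\}.$$

All other queries win with probability $1/2$. Every kernel is driven by $\mathcal W$, and the class has size $F2^m\le HAN2^m\le e^L$.

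**Step 3: compute values.** Call $V^\pi-1/2$ the *gain*. Let $c_\pi(\xi)$ be $2^m$ times the probability that $\pi$ queries $z$ in cell $\xi$. All models agree before the query, so $c_\pi$ does not depend on the model. Moreover, $0\le c_\pi\le np_0$. The gain in model $(z,u)$ is $\Delta\,\mathbb E_\xi[c_\pi(\xi)\chi_u(\xi)]$, with $\xi$ uniform.

A policy that knows the model can aim for the target throughout its group and query only when $\chi_u(\xi)=1$. Its gain is at least

$$\Delta\big(1-(1-p_0/2)^n\big)\ge\tfrac38\Delta np_0.\tag{17}$$

**Step 4: compare with a model that has no signal.** This step follows the parity argument of Anonymous (2026). Let $\mathbb P_0$ be the training law when all queries are fair. Fix $z$, and stop training if it makes $n_{\rm cap}=\lfloor m/(16\Delta^2)\rfloor$ queries at $z$. Call this event $\mathcal C_z$.

Let $\Lambda_u$ be the likelihood ratio of the stopped transcript under $(z,u)$ relative to $\mathbb P_0$. Each query at $z$ multiplies it by $1\pm2\Delta$, with a fair sign under $\mathbb P_0$. Dividing $\Lambda_u^2$ by one factor of $1+4\Delta^2$ per such query therefore gives a martingale. At all times,

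$$\mathbb E_0\Lambda_u^2\le(1+4\Delta^2)^{n_{\rm cap}}\le e^{m/4}.$$

By orthogonality of the parities,

$$\mathbb E_0\mathbb E_\xi\Big(2^{-m}\sum_u\Lambda_u\chi_u(\xi)\Big)^2\le2^{-m}e^{m/4}=:\gamma^2.\tag{18}$$

The martingale $2^{-m}\sum_u\Lambda_u$ changes at most once per attempt. When it changes, the increment is $\pm2\Delta\,2^{-m}\sum_u\Lambda_u\chi_u(\xi)$. The cell is fresh, so dropping the indicator of the decision to query and using (18) bounds each second moment by $\gamma^2$.

There are at most $NH$ attempts. Hence the stopped law, averaged over $u$, is within total variation $\gamma\sqrt{NH}$ of the stopped reference law.

On $\mathcal C_z$, bound the gain of the output by $\Delta np_0$. Outside $\mathcal C_z$, the output is part of the stopped transcript. We can then change measure to $\mathbb P_0$ and apply (18) and Cauchy–Schwarz to the gain formula. The expected gain, averaged over $u$, is at most

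$$\Delta np_0\big(\mathbb P_0(\mathcal C_z)+\gamma\sqrt{NH}+\gamma\big).\tag{19}$$

The assumption on $L$ gives $\gamma^2\le e^{-0.4L}\le(4HN)^{-4}$. The last two terms therefore sum to at most $1/8$.

**Step 5: count queries.** An episode makes at most one query. It does so with probability at most $\min\{1,n_{\rm all}p_0\}\le2np_0$. Since $n_{\rm cap}\ge m/(32\Delta^2)$, Markov's inequality gives

$$\frac1F\sum_z\mathbb P_0(\mathcal C_z)\le\frac{2Nnp_0}{Fn_{\rm cap}}\le\frac18.$$

By (17) and (19), the expected error averaged over the class is at least

$$\frac{\Delta np_0}8=\frac18\min\Big\{\frac{np_0}2,\ \sqrt{\frac{mFnp_0}{512N}}\Big\}.$$

Finally, $n_{\rm all}=\Omega(H/\log N)$. Substituting (15) and (16) gives $\Omega(R/\log N)$. □

### C.3 Proof of Theorem 14

The inequality $\int\max_iW_i\le1+\sum_{i\ge2}D_{\rm TV}(W_i,W_1)$ shows that the total variation diameter of $\mathcal W$ is at least $\sigma(M)-1/M>q/2$. Choose $W',W''\in\mathcal W$ and a set $Y$ with $W'(Y)-W''(Y)\ge q/2$.

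Place the tree so that its leaves occur at stage $H$. Earlier transitions use a fixed member of $\mathcal W$, and every state at stage $H-D_0$ represents the root. Within the tree, the kernel decodes the current state by its region and emits the codeword of the chosen child. There are no replacements.

In model $v$, the last transition emits $W'$ from leaf $v$ and $W''$ from every other leaf. The only reward is $\mathbf 1\{s_{H+1}\in Y\}$.

By (14), a policy that knows $v$ reaches it with probability at least $q/2$ on average over $v$. Now consider $N$ training episodes followed by one execution of the learner's output. Until $v$ is visited, this process has the same law as under the model that always emits $W''$ at the last step. That reference process visits at most $N+1$ leaves.

The output therefore reaches $v$ with average probability at most $(N+1)/M\le q/4$. The average error is at least $(q/2)(q/4)$. □

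## D Subroutine: PLAN and the proof of Proposition 12

Write $P$ for the fitted model, and set $D_1=\lceil\log_AN\rceil+1$. The planner splits each transition into two parts. One is dominated by a known measure and is handled by a random grid. The other is handled by recursion of depth at most $D_1$.

**Step 1: define an optimistic problem.** Run $I=8H^2N^2$ iterations. In each iteration, let $\mu_{h+1}$ be the sum of the densities $P_h(\cdot\mid x_h)$ over the episodes simulated in earlier iterations.

Flag a transition $(x,s')$ with probability $[1-\mu_{h+1}(s')/P_h(s'\mid x)]_+$, taken to be zero if the density vanishes. The policy tosses these coins itself and keeps the number $c$ of consecutive flags. When $c$ reaches $D_1$, replace the remaining value by one. The policy uses a fixed action afterward.

Thus $V_h(s,D_1)=1$. For $c<D_1$, we have $V_{H+1}(s,c)=r_{H+1}(s)$ and $V_h=\max_aQ_h$, where

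$$Q_h(x,c)=r_h(x)+\int\min\{P_h(\cdot\mid x),\mu_{h+1}\}\,\kappa_hV_{h+1}(\cdot,0)+\int[P_h(\cdot\mid x)-\mu_{h+1}]_+\,\kappa_hV_{h+1}(\cdot,c+1).\tag{20}$$

All values lie in $[0,2]$. The optimal value is at least $\sup J$. The value of any policy exceeds its objective $J$ by at most the probability of reaching $c=D_1$.

Steps 3 and 4 solve this problem with expected loss $O(1/N)$. Each iteration computes such a policy and simulates one full episode with it. PLAN returns the policy of a uniformly chosen iteration.

**Step 2: long sequences of flags are rare.** If $D_1>H$, the counter never reaches $D_1$. Otherwise $N\le A^{H-1}$, and (5) gives $H\sigma(N)^{D_1}\le Hq(N)\le R$.

Let $\nu_{h+1}$ be the envelope of $P_h$ at level $N$. The probability of a flag from $x$ is at most $\sigma(N)+f_h(x)$, where

$$f_h(x)=\int\big[\min\{P_h(\cdot\mid x),\nu_{h+1}\}-\mu_{h+1}\big]_+.$$

A union bound over windows shows that $c$ reaches $D_1$ with probability at most $R+H\sum_h\mathbb Ef_h(x_h)$.

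For numbers $0\le y_i\le\nu$, we have $\sum_i[y_i-\sum_{j<i}y_j]_+\le\max_iy_i\le\nu$. Consequently, the realized values of $f_h$ sum over the iterations to at most $\int\nu_{h+1}\le8N$. The average probability of reaching $D_1$ is at most $R+8H^2N/I=R+1/N$.

**Step 3: evaluate a recursion of bounded depth.** Consider a recursion with known terminal values in $[0,2]$ and depth at most $D_1$, of the form

$$\widetilde V(z)=\max_a\widetilde Q(z,a),\qquad\widetilde Q(z,a)=\operatorname{clip}_{[0,2]}\big(u(z,a)+\mathbb E[w\widetilde V(z')\mid z,a]\big).$$

Here $u$ can be evaluated, $(w,z')$ can be sampled, and $0\le w\le1$. We use a multilevel estimator in the manner of Beck et al. (2025).

Set $X_0=0$. For $l\ge1$, let $X_l(z)$ be exact at terminal points. At other points, obtain $X_l(z)$ by replacing the expectation with

$$\sum_{j=1}^l\Big(\text{mean of }16^{l-j}\text{ independent copies of }w\,[X_j(z')-X_{j-1}(z')]\Big).$$

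Suppose that $\|X_j-\widetilde V\|_2\le C2^{-j}$ for all $j$ at every successor. The sum telescopes in expectation, so its bias is at most $C2^{-l}$. Its standard deviation is at most

$$\sum_{j\le l}4^{j-l}\cdot3C2^{-j}\le6C2^{-l}.$$

Clipping does not increase the error, and the maximum over actions costs a factor $\sqrt A$. By induction on depth, the estimates of $\widetilde V$ and $\widetilde Q$ have $L_2$ error at most $2(7\sqrt A)^{D_1}2^{-l}$.

Similarly, if level $j$ costs at most $C'32^j$ at successors, with $C'\ge1$, then level $l$ costs at most $7AC'32^l$. Accuracy $\zeta$ therefore costs $A^{O(D_1)}\zeta^{-5}$ calls. This is polynomial because $A^{D_1}\le A^2N$.

Taking the median of $O(p\log(4/\zeta))$ independent estimates of $L_2$ accuracy $\zeta/4$ gives $L_p$ error at most $\zeta$.

**Step 4: solve (20) on a random grid.** Set $\zeta=1/(H^2N)$ and $p=\lceil(H+1)\log A\rceil$. Work backward in $h$.

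Draw $y_1,\dots,y_n$ independently from $\mu_{h+1}/\int\mu_{h+1}$, which is a mixture of fitted transitions. Replace the first integral in (20) by $\sum_j\omega_j(x)v_j$, where

$$\omega_j(x)=\frac{\int\mu_{h+1}}n\min\Big\{1,\frac{P_h(y_j\mid x)}{\mu_{h+1}(y_j)}\Big\}\kappa_h(x,y_j).$$

The sum is zero if $\mu_{h+1}=0$. Keep the second integral exact, with $\widetilde V_{h+1}$ in place of $V_{h+1}$, and clip to $[0,2]$. This defines $\widetilde Q_h$ and $\widetilde V_h$.

The stored number $v_j$ is the Step 3 estimate of $\widetilde V_{h+1}(y_j,0)$. Step 3 applies because the later tables are already fixed and each recursive call increases $c$.

Let $\varepsilon_h=\sup_{s,c}\|\widetilde V_h(s,c)-V_h(s,c)\|_p$, where the norm is over the grids and tables. Fix $x$, and put $\alpha=\int\min\{P_h(\cdot\mid x),\mu_{h+1}\}$.

Since $n\omega_j\le I$, Hoeffding's inequality allows a choice $n=O(pI^2/\zeta^2)$ with two properties. First, $\|\sum_j\omega_j\|_p\le\alpha+\zeta$. Second, $\sum_j\omega_jV_{h+1}(y_j,0)$ is within $\zeta$ of its mean in $L_p$. That mean is the first integral in (20).

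The points $y_j$ are independent of $\widetilde V_{h+1}$. Conditioning on them and using Minkowski's inequality gives

$$\|\widetilde Q_h(x,c)-Q_h(x,c)\|_p\le(\alpha+\zeta)(\varepsilon_{h+1}+\zeta)+\zeta+(1-\alpha)\varepsilon_{h+1}\le(1+\zeta)\varepsilon_{h+1}+3\zeta.$$

The maximum over actions costs a factor $A^{1/p}$. Since $\varepsilon_{H+1}=0$ and $A^{(H+1)/p}\le e$, all these errors are $O(H\zeta)$.

The policy estimates $\widetilde Q_h$ afresh by Step 3 and takes a maximizing action. Its state distribution depends on the tables. Given the tables, however, the law of $(s_h,c)$ is at most $A^H$ times its law under uniform actions, and the latter does not depend on them. Under the policy, therefore,

$$\mathbb E\max_a|\widetilde Q_h-Q_h|\le A^{(H+1)/p}\sup_{x,c}\|\widetilde Q_h(x,c)-Q_h(x,c)\|_p=O(H\zeta).$$

The fresh estimates add $O(\zeta)$. Summing the resulting action losses over the stages bounds the expected loss in (20) by $O(H^2\zeta)=O(1/N)$.

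Together with Step 2, this gives $J(\pi)\ge\sup J-R-O(1/N)=\sup J-O(R)$. The number of iterations, the grid sizes, and the cost of each estimate are all polynomial in $N,H,A$. □
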